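\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of Burstein's spectral radius asymptotics for directed Chung-Lu random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral radius of a directed network decides the stability of many processes that run on it. For the directed Chung-Lu graph on $N$ nodes, Burstein showed that it is asymptotic in probability to the spectral radius $\lambda$ of the expected adjacency matrix in two regimes: when $\lambda\gg\log N$, and when $\lambda>1$ and the largest edge probability $p_{\max}$ is polynomially small. We give one short, elementary proof for both regimes. It needs only $\lambda\ge1$ and $p_{\max}\log^2N/\lambda^2\to0$, and it gives bounds for networks of finite size. The main step is a deterministic inequality that controls the spectral radius of a directed graph by walks that repeat no edge. The same proof covers the model with a fixed number of communities, under a corresponding smallness condition on the largest expected degrees.
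\end{abstract}

\section{Introduction}

Whether an infection dies out on a network depends on the spectral radius $\rho(A)$ of its adjacency matrix \cite{GMT}. One would therefore like to predict $\rho(A)$ from coarse data, such as the degrees and the communities of the nodes. For directed networks, the following model is the natural test case.

\begin{defn}[Directed Chung-Lu model \cite{CL,B}]
Let $\mathbf a,\mathbf b\in\mathbb R^N$ be non-negative vectors with the same sum $S>0$, such that $p_{ij}=b_ia_j/S\le1$ for all $i,j$. Each edge $(i,j)$, loops included, is present independently with probability $p_{ij}$. We write $p_{\max}=\max_{i,j}p_{ij}$.
\end{defn}

Restrepo, Ott and Hunt \cite{ROH} proposed the approximation $\rho(A)\approx\mathbf a\cdot\mathbf b/S$. Burstein \cite{B} proved it in a dense and in a sparse regime, and extended it to graphs with communities. His upper bound counts all walks of a length much larger than $\log N$, and most of the work goes into walks that repeat edges. In the sparse regime he shows that short cycles lie far apart, conditions on this event, and enumerates the ways in which a walk can retrace its steps. The counts are then redone for the community model.

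Later work describes more of the spectrum, for more restricted degree sequences. Bordenave, Coste and Nadakuditi \cite{BCN} and Coste and Stephan \cite{CS} use the high trace method for edge probabilities of order about $1/N$. Hazra and Passuello \cite{HP} combine trace estimates with the Bauer-Fike theorem when the expected degrees are comparable and exceed a power of $\log N$. The simplest earlier argument that we know in the sparse regime is that of Coste \cite{C}, for equal edge probabilities. Following \cite{BCG}, it proves that $\det(I-zA)$ is tight as a random analytic function, identifies the limit, and locates the zeros of the limit; see \cite{MR} for a related method.

The proof below uses one first moment and a second moment. It needs no conditioning on a good event, no enumeration of retraced walks and no complex analysis. It also uses only two properties of the model, so communities require no separate argument.

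\begin{defn}
Let $A$ be an $N\times N$ matrix with independent Bernoulli entries, let $M=\E A=(p_{ij})$, and let $\lambda=\rho(M)$. We call $A$ a \textbf{$(d,q)$-model} if $\lambda\ge1$, the rank of $M$ is at most $d$, and
\begin{equation}\label{eq:q}
(M^k)_{ij}\le q\lambda^k\qquad\text{for all $i,j$ and all $k\ge1$.}
\end{equation}
\end{defn}

\begin{thm}\label{thm:main}
For every $d$ and every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following hold in every $(d,q)$-model.
\begin{enumerate}
\item[(i)] If $q/\lambda\le\delta$, then $\Pr\big(\rho(A)\le(1+\epsilon)\lambda\big)\ge1-\epsilon$.
\item[(ii)] If $q\log^2(2N)/\lambda\le\delta$, then $\Pr\big(\rho(A)\ge(1-\epsilon)\lambda\big)\ge1-\epsilon$.
\end{enumerate}
\end{thm}

In the Chung-Lu model $\lambda=\mathbf a\cdot\mathbf b/S$ and $M^k=\lambda^{k-1}M$. Hence, if $\lambda\ge1$, Theorem \ref{thm:main} applies with $d=1$ and $q=p_{\max}/\lambda$.

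\begin{cor}\label{cor:CL}
Consider directed Chung-Lu graphs with $N\to\infty$ and $\lambda=\mathbf a\cdot\mathbf b/S\ge1$. If $p_{\max}\log^2N/\lambda^2\to0$, then $\rho(A)/\lambda\to1$ in probability. In particular, this holds if $\lambda\gg\log N$, or if $p_{\max}=O(N^{-\tau})$ for some $\tau>0$.
\end{cor}

Theorem \ref{thm:main} also contains the one-sided concentration statements of \cite{B}. The upper bounds there (Theorem 2, and the remark after Theorem 6) require a large $\lambda$ or a small $p_{\max}$, and either makes $q/\lambda$ small. The lower bounds (Theorem 5 and Corollary 2) require an integer $r\gg\log N$ for which $r/\lambda$ or $p_{\max}r^2$ is small, and either makes $qr^2/\lambda$ small.

We now outline the proof and the origin of its ingredients.

\begin{itemize}
\item In Section 2 we show that a graph with a large spectral radius contains many \emph{bicycles} (Lemma \ref{lem:bicycle}). A bicycle repeats no edge, so its probability is a plain product, and Markov's inequality gives part (i). We have not seen Lemma \ref{lem:bicycle} elsewhere. Its proof uses Parry's maximal entropy chain \cite{P}, with one independent successor drawn for each state as in Wilson's cycle popping \cite{W}. The name, and the idea of taking a first moment over bicycles, come from the work of Chv\'atal and Reed on random 2-SAT \cite{CR}. The scarcity of short bicycles also underlies \cite[Section 3]{B} and the tangle-free method \cite{Bo}.
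\item In Section 3 we prove part (ii). Here we keep Burstein's strategy, a second moment for closed walks of logarithmic length. By weighting the walks, as is usual in percolation \cite{L}, we reduce his separate variance computations to one matrix estimate.
\item In Section 4 we check \eqref{eq:q} for the partitioned model, which takes one line.
\item The appendix is not needed for Theorem \ref{thm:main}. It recovers the convergence rates that \cite{B} indicates in two remarks on the dense regime.
\end{itemize}

\section{Upper Concentration Bound, $q/\lambda\to0$}

A \textbf{walk} of length $m$ is a sequence of nodes $w=(v_0,\dots,v_m)$, with steps $e_k=(v_{k-1},v_k)$. It is \textbf{closed} if $v_0=v_m$, and it is a \textbf{trail} if its steps are distinct edges. Its \textbf{weight} is $p(w)=\prod_kp_{e_k}$, and $I_w$ is the indicator that all its edges are present. Thus $p(w)\le\E I_w$, with equality for trails. Since $M$ has at most $d$ non-zero eigenvalues,
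\begin{equation}\label{eq:d}
\tr M^k\le d\lambda^k\qquad\text{for all $k\ge1$.}
\end{equation}

\begin{defn}
A \textbf{bicycle} of length $m$ is a trail $(v_0,\dots,v_m)$ together with two indices $0<s\le m$ and $0\le h<m$ such that
\[
v_s=v_0,\qquad v_h=v_m,\qquad (s,h)\ne(m,0).
\]
We write $B_m$ for the number of bicycles of length $m$ in the graph.
\end{defn}

\begin{examp}
The trail $(1,2,1,3,4,3)$ with $s=2$, $h=3$ consists of two cycles joined by an edge. The trail $(1,2,3,1,4,3)$ with $s=3$, $h=2$ is a triangle with an extra path from node $1$ to node $3$. A single cycle contains no bicycle.
\end{examp}

\begin{lem}\label{lem:bicycle}
Every finite directed graph with spectral radius $\rho>1$ satisfies
\[
\sum_{m\ge1}B_m\,\rho^{-m}\ \ge\ \rho-1 .
\]
\end{lem}

\begin{proof}
We describe a random experiment on the fixed graph. It produces some bicycle with probability at least $1-1/\rho$, and any given bicycle of length $m$ with probability at most $\rho^{-m-1}$. These two facts imply the lemma.

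By the Perron-Frobenius theorem there is a non-zero $x\ge0$ with $Ax=\rho x$. For an edge $e=(i,j)$ put $x(e)=x_j$. Let $\mathcal E$ be the set of edges with $x(e)>0$; it is not empty, because $Ax\ne0$. For each $e\in\mathcal E$, the eigenvalue equation says that
\[
\pi(e,e')=\frac{x(e')}{\rho\,x(e)}
\]
is a probability distribution on the edges $e'\in\mathcal E$ that start where $e$ ends. Draw $f(e)$ and $g(e)$ from this distribution for every $e\in\mathcal E$, all independently.

Call an edge \emph{periodic} if it lies on a cycle of the map $f:\mathcal E\to\mathcal E$. Periodic edges exist because $\mathcal E$ is finite. Let $e_*$ be the periodic edge with the largest value of $x$, with ties broken by a fixed order. Since $f(e_*)$ is periodic too, $\pi(e_*,f(e_*))\le1/\rho$. As $g$ is independent of $f$, we have $g(e_*)\ne f(e_*)$ with probability at least $1-1/\rho$.

When this happens, let $s$ be the length of the cycle of $e_*$, and write down the edges
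\[
f(e_*),\ f^2(e_*),\ \dots,\ f^s(e_*)=e_*,\quad g(e_*),\ f(g(e_*)),\ f^2(g(e_*)),\ \dots
\]
Call them $e_1,e_2,\dots$, and let $e_{m+1}=e_{h+1}$, with $h<m$, be the first repetition. Then $e_1,\dots,e_m$ is a trail. The edge $e_1$ starts where $e_s$ ends, and $e_{h+1}$ starts where $e_m$ ends. Moreover $(s,h)\ne(m,0)$, because $g(e_*)\ne f(e_*)$. So we have produced a bicycle. The edge $e_{h+1}$ is periodic: if $h<s$ it lies on the cycle of $e_*$, and otherwise $e_{h+1},\dots,e_m$ is itself a cycle of $f$. Hence $x(e_{m+1})\le x(e_s)$.

Now fix a bicycle that the experiment can produce. To produce it we need $f(e_s)=e_1$, $g(e_s)=e_{s+1}$, and $f(e_k)=e_{k+1}$ for all $k\le m$ other than $s$. These $m+1$ events are independent, and their probabilities telescope:
\[
\pi(e_s,e_1)\prod_{k=1}^m\pi(e_k,e_{k+1})=\rho^{-m-1}\,\frac{x(e_{m+1})}{x(e_s)}\le\rho^{-m-1}.\qedhere
\]
\end{proof}

Taking expectations now gives Theorem \ref{thm:main}(i), in an explicit form.

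\begin{thm}\label{thm:upper}
In a $(d,q)$-model, for every $\epsilon\in(0,1)$,
\[
\Pr\big(\rho(A)\ge(1+\epsilon)\lambda\big)\le\frac{6d^2q}{\epsilon^4\lambda}.
\]
\end{thm}

\begin{proof}
Fix $m,s,h$. The expected number of bicycles with these parameters is at most the total weight of the walks of length $m$ with $v_0=v_s$ and $v_h=v_m$. This weight equals
\begin{align*}
&\sum_{i,j}(M^s)_{ii}\,(M^{h-s})_{ij}\,(M^{m-h})_{jj}&&\text{if }s<h,\\
&\sum_{i,j}(M^h)_{ij}\,(M^{s-h})_{ji}\,(M^{m-s})_{ij}&&\text{if }h\le s.
\end{align*}
In the first sum, apply \eqref{eq:q} to the middle factor; what remains is $\tr M^s\cdot\tr M^{m-h}$. In the second sum, one of $h$ and $m-s$ is positive. Apply \eqref{eq:q} to the factor with that exponent; what remains is $\tr M^{m-h}$ or $\tr M^s$. By \eqref{eq:d}, both sums are at most $d^2q\lambda^m$. Therefore $\E B_m\le m^2d^2q\lambda^m$.

Put $t=(1+\epsilon)\lambda$. If $\rho(A)\ge t$, then Lemma \ref{lem:bicycle} gives $\sum_mB_mt^{-m}\ge t-1\ge\epsilon\lambda$. By Markov's inequality, this has probability at most
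\[
\frac{d^2q}{\epsilon\lambda}\sum_{m\ge1}\frac{m^2}{(1+\epsilon)^m}=\frac{d^2q}{\epsilon\lambda}\cdot\frac{(1+\epsilon)(2+\epsilon)}{\epsilon^3}\le\frac{6d^2q}{\epsilon^4\lambda}.\qedhere
\]
\end{proof}

\section{Lower Concentration Bound when $q\log^2N/\lambda\to0$}

Throughout this section $A$ is a $(d,q)$-model. Since $\tr A^r\le N\rho(A)^r$, it suffices to find about $\lambda^r$ closed walks of a length $r$ that is a large multiple of $\log N$. We first choose the length. For $d=1$ this step is void, as $\tr M^r=\lambda^r$ for every $r$.

\begin{lem}\label{lem:length}
Let $D=4^{d-1}$. For every positive integer $L$ there is an $r\in\{L,2L,\dots,DL\}$ with $\tr M^r\ge\lambda^r$. In particular, $Nq\ge1$.
\end{lem}

\begin{proof}
Besides $\lambda$, the matrix $M$ has at most $d-1$ non-zero eigenvalues $z$. By Dirichlet's approximation theorem, there is a positive integer $j\le4^{d-1}$ for which all the numbers $jL\arg(z)/2\pi$ are within $1/4$ of an integer. Then every $z^{jL}$ has non-negative real part, so $r=jL$ works. Finally, $\tr M^r\le Nq\lambda^r$ by \eqref{eq:q}.
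\end{proof}

\begin{defn}
Let $\beta$ be a positive integer. A closed walk $(v_0,\dots,v_k)$ is \textbf{$\beta$-thin} if no node occurs more than $\beta$ times among $v_1,\dots,v_k$.
\end{defn}

The $1$-thin walks are the simple cycles with a marked starting node. The next lemma shows that most closed walks are thin, and that few closed walks overlap a given thin one.

\begin{lem}\label{lem:thin}
Let $1\le k\le r$ and $\sigma=\sum_{j=1}^r\beta^{j-1}\lambda^{-j}$.
\begin{enumerate}
\item[(a)] The closed walks of length $k$ that are not $\beta$-thin have total weight at most $\binom{k}{\beta+1}dq^\beta\lambda^k$.
\item[(b)] Let $W$ be the $0/1$ matrix of the edges of a $\beta$-thin closed walk of length at most $r$. Then $\tr W^k\le r\beta^{k-1}$ and
\[
\tr(M+W)^k-\tr M^k-\tr W^k\le\lambda^k\big(e^{qr^2\sigma}-1\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix $\beta+1$ positions, with cyclic gaps $k_0,\dots,k_\beta$. The walks that have the same node at all these positions have total weight $\sum_i\prod_l(M^{k_l})_{ii}$. Apply \eqref{eq:q} to all factors but one, and \eqref{eq:d} to the remaining sum.

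(b) The matrix $W$ has at most $r$ ones, and at most $\beta$ in each row. Hence $\tr W^j\le\one^TW^j\one\le r\beta^{j-1}$ for $j\ge1$. Expand $(M+W)^k$ into words in $M$ and $W$. The difference to be bounded is the sum of the traces of the \emph{mixed} words, those containing both letters. Read cyclically, a mixed word is $W^{j_1}M^{l_1}\cdots W^{j_n}M^{l_n}$ with positive exponents. Since $M^l\le q\lambda^l\one\one^T$ entrywise, its trace is at most
\[
\prod_{i=1}^nq\lambda^{l_i}\,\one^TW^{j_i}\one\le\lambda^k\prod_{i=1}^nqr\beta^{j_i-1}\lambda^{-j_i}.
\]
The word is determined by the starting positions and the lengths of its cyclic runs of $W$. So the total is at most $\lambda^k\sum_{n\ge1}\binom kn(qr\sigma)^n\le\lambda^k(e^{qr^2\sigma}-1)$.
\end{proof}

\begin{thm}\label{thm:lower}
In a $(d,q)$-model, if $\epsilon\in(0,1)$ and $(1-\epsilon)\lambda\ge1$, then
\[
\Pr\big(\rho(A)<(1-\epsilon)\lambda\big)\le32d\cdot16^d\cdot\frac{q\log^2(2N)}{\epsilon^2(\lambda-1)}.
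\]
\end{thm}

\begin{proof}
Take $r$ from Lemma \ref{lem:length} with $L=\lceil2\epsilon^{-1}\log(2N)\rceil$, so that $r\le4^d\epsilon^{-1}\log(2N)$. Put
\[
\gamma=\frac{qr^2}{\lambda-1},\qquad\beta=\Big\lfloor\frac{\lambda+1}2\Big\rfloor .
\]
It suffices to bound the probability by $32d\gamma$, so we may assume $\gamma\le1/(4d)$. Summing over the $\beta$-thin closed walks of length $r$ and positive weight, define
\[
Z=\sum_wp(w)\,\frac{I_w}{\E I_w}\ \le\ \tr A^r\ \le\ N\rho(A)^r.
\]

\noindent\textbf{The mean.} If $r\le\beta$, every closed walk of length $r$ is $\beta$-thin. Otherwise $r\ge\beta+1>\lambda/2$, so $qr\le2\gamma\le1$ and
\[
\binom r{\beta+1}q^\beta\le\frac{r\,(qr)^\beta}{\beta+1}\le\frac{qr^2}{\beta+1}\le2\gamma .
\]
In both cases Lemma \ref{lem:thin}(a) gives $\E Z\ge(1-2d\gamma)\lambda^r\ge\lambda^r/2$.

\medskip
\noindent\textbf{The variance.} Write $w\sim w'$ if the two walks share an edge, allowing $w=w'$. All other pairs are independent, so
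\[
\operatorname{Var}Z\le\Delta:=\sum_{w\sim w'}p(w)p(w')\frac{\E(I_wI_{w'})}{\E I_w\,\E I_{w'}}=\sum_wp(w)\sum_{w'\sim w}\frac{p(w')}{\prod_{e\in w\cap w'}p_e},
\]
where each shared edge occurs once in the last product. Fix $w$, with edge matrix $W$. The last fraction is at most the product of $p_e$ over the steps of $w'$ that are not edges of $w$. This product is the contribution of $w'$ to the trace of the word that has $W$ at the shared steps and $M$ elsewhere. So the inner sum is at most $\tr(M+W)^r-\tr M^r$.

We estimate this by Lemma \ref{lem:thin}(b). Since $\sigma\le1/(\lambda-\beta)\le2/(\lambda-1)$, the mixed words contribute at most $(e^{2\gamma}-1)\lambda^r\le3\gamma\lambda^r$. Since $\beta\le(1-\epsilon/2)\lambda$ and $Nq\ge1$,
\[
\tr W^r\le r\lambda^{r-1}e^{-\epsilon(r-1)/2}\le r\lambda^{r-1}/N\le\gamma\lambda^r .
\]
Hence
\begin{equation}\label{eq:Delta}
\Delta\le4\gamma\lambda^r\,\E Z\le8\gamma(\E Z)^2.
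\end{equation}

By Chebyshev's inequality, $Z\ge\E Z/2\ge\lambda^r/4$ with probability at least $1-32\gamma$. In that case $\rho(A)\ge(4N)^{-1/r}\lambda\ge e^{-\epsilon}\lambda\ge(1-\epsilon)\lambda$.
\end{proof}

There remains the range $1\le\lambda<1/(1-\epsilon)$, where it is enough to find a single cycle.

\begin{lem}\label{lem:cycle}
For every $d$ and $\epsilon>0$ there is an $r$ such that a $(d,q)$-model with $q\le r^{-4}$ contains a cycle with probability at least $1-\epsilon$.
\end{lem}

\begin{proof}
Keeping each edge independently with probability $1/\lambda$ changes neither $d$ nor $q$, so we may assume $\lambda=1$. Let $X$ count the simple cycles of length at most $r$, up to rotation. For each $L\le r/D$, Lemma \ref{lem:length} gives a length $k\le DL$ with $\tr M^k\ge1$, and each $k$ arises from at most $D$ values of $L$. By Lemma \ref{lem:thin}(a) with $\beta=1$,
\[
\E X\ge\sum_{k\le r}\frac{\tr M^k}k-dqr^2\ge\frac1{D^2}\sum_{L\le r/D}\frac1L-d .
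\]
Choose $r$ so that the right side is at least $3/\epsilon$. A simple cycle $w'\ne w$ that shares an edge with a simple cycle $w$ also has an edge outside $w$. So, as in the previous proof, $\E(I_{w'}\mid I_w=1)$ is a term in the trace of a mixed word. Lemma \ref{lem:thin}(b), with $\sigma=r$, gives
\[
\operatorname{Var}X\le\big(1+r(e^{qr^3}-1)\big)\E X\le3\,\E X .
\]
By Chebyshev's inequality, $\Pr(X=0)\le3/\E X\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Theorem \ref{thm:upper}. If $(1-\epsilon)\lambda\ge1$, then $\lambda-1\ge\epsilon\lambda$, and part (ii) follows from Theorem \ref{thm:lower}. Otherwise $q\le\delta/((1-\epsilon)\log^22)$, so Lemma \ref{lem:cycle} applies when $\delta$ is small. A graph with a cycle has $\rho(A)\ge1>(1-\epsilon)\lambda$.
\end{proof}

\section{Partitioned Chung-Lu Model}

\begin{defn}[\cite{B}]
Divide the nodes into $K$ communities. For each ordered pair $c=(x,y)$ of communities, let $\mathbf b^c$ and $\mathbf a^c$ be non-negative vectors supported on $x$ and on $y$ respectively, with the same sum $S_c>0$. An edge $(i,j)$ from community $x$ to community $y$ is present independently with probability $b^c_ia^c_j/S_c\le1$.
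\end{defn}

Define two $K^2\times K^2$ matrices by
\[
\mathbf P_{cc'}=\frac{\mathbf b^c\cdot\mathbf a^{c'}}{S_{c'}},\qquad
\mathbf Q_{cc'}=\frac{b^c_{\max}\,a^{c'}_{\max}}{S_{c'}}.
\]
They play the roles of $\mathbf a\cdot\mathbf b/S$ and $p_{\max}$. For $K=2$, $\mathbf P$ is the matrix of \cite[Theorem 7]{B}.

\begin{cor}\label{cor:part}
Suppose that $\lambda=\rho(\mathbf P)\ge1$ and that, entrywise,
\begin{equation}\label{eq:theta}
\mathbf Q\le\theta\,(\lambda\mathbf P+\mathbf P^2).
\end{equation}
Then $\rho(M)=\lambda$, and the partitioned model is a $(d,q)$-model with $d=K^2$ and $q/\lambda=2K^2\theta$. In particular, if $K$ is fixed, $N\to\infty$ and $\theta\log^2N\to0$, then $\rho(A)/\rho(\mathbf P)\to1$ in probability. For the upper bound alone, $\theta\to0$ suffices.
\end{cor}

\begin{proof}
Let $U$ and $V$ have the columns $\mathbf b^c$ and $\mathbf a^c/S_c$ respectively. Then $M=UV^T$ and $\mathbf P^T=V^TU$. So $M$ has rank at most $K^2$ and the same non-zero eigenvalues as $\mathbf P$. Moreover, for $k\ge1$,
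\[
(M^k)_{ij}=\sum_{c,c'}U_{ic}\,(\mathbf P^{k-1})_{c'c}\,V_{jc'}\le\tr(\mathbf Q\mathbf P^{k-1})\le2K^2\theta\lambda^{k+1}.
\]
Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{rem}
Corollary \ref{cor:part} contains the concentration results of \cite[Section 4]{B}. Those results take $K=2$ and assume that the eight non-zero entries of $\mathbf P$ are at least $1$, so $\lambda\ge2$. They also assume a matrix inequality with a parameter $\alpha$, stated in Theorem 7 there, whose case $m=1$ reads $\mathbf Q\le\alpha\mathbf P$. This gives \eqref{eq:theta} with $\theta=\alpha/\lambda$. The upper bounds there assume that $\alpha r^2/\lambda$ is small or that $\alpha=O(N^{-\tau})$. The lower bounds assume $\alpha\log^5N\to0$ or $\alpha r^2\to0$. As $r\gg\log N$, each of these implies the corresponding condition on $\theta$.
\end{rem}

\begin{rem}
Read literally, $\mathbf Q\le\alpha\mathbf P$ cannot hold for $K\ge2$, because $\mathbf P$ has zero entries and $\mathbf Q$ has none. The term $\mathbf P^2$ in \eqref{eq:theta} removes this defect. Indeed, suppose that $\mathbf P_{(y,z),(x,y)}\ge\mu\ge1$ for all communities $x,y,z$. Then every entry of $\mathbf P^2$ is at least $\mu^2$, so \eqref{eq:theta} holds with
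\[
\theta=\mu^{-2}\max_{c,c'}\mathbf Q_{cc'} .
\]
Thus, when the non-zero entries of $\mathbf P$ are at least $1$ as in \cite{B}, the sparsity assumption $\max\mathbf Q_{cc'}=O(N^{-\tau})$ of \cite[Theorem 11]{B} already gives convergence, with no condition on $\alpha$. So does $\mu\gg\log N$, if the entries of $\mathbf Q$ are bounded.
\end{rem}

\appendix
\section{Appendix}

Remarks 1 and 3 of \cite{B} indicate a relative error of roughly $\log N/\lambda$ in the dense Chung-Lu model. Theorem \ref{thm:upper} needs no logarithm, but for large $\lambda$ it does not reach this precision. For completeness we recover both rates. The first argument is a condensed form of the proof of \cite[Theorem 1]{B}.

\begin{lem}\label{lem:dense}
In a $(d,q)$-model, every integer $1\le r\le\lambda/2$ satisfies
\[
\E\,\rho(A)^r\le\E\,\one^TA^r\one\le N^2q\lambda^r\exp(2dqr^2/\lambda).
\]
\end{lem}

\begin{proof}
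Call a step of a walk \emph{old} if its edge was used earlier, and \emph{new} otherwise. The probability of the walk is the product of $p_e$ over its new steps. Fix which steps are old and which earlier step each of them copies; there are at most $r$ choices per old step. Sum over the maximal runs of new steps, from the last run to the first.

A run of length $k$ that starts at $i$ and is followed by an old step must end at the node occupying a prescribed earlier position. If that position is not interior to the run, the run contributes at most $q\lambda^k$. If it is, the run contributes at most $\sum_j(M^h)_{ij}(M^{k-h})_{jj}\le dq\lambda^k$, for some $0<h<k$. A final run of $k$ new steps contributes at most $Nq\lambda^k$, where $Nq\ge1$, and the starting node contributes $N$. Summing over the starting positions and lengths of the old runs gives at most
\[
N^2q\lambda^r\Big(1+dq\sum_{j\ge1}(r/\lambda)^j\Big)^r\le N^2q\lambda^r\exp(2dqr^2/\lambda).\qedhere
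\]
\end{proof}

Now consider the Chung-Lu model with $\lambda\ge2$, so that $d=1$ and $q\le1/\lambda$. For $r=\lfloor\lambda/2\rfloor$, Lemma \ref{lem:dense} gives $\E\,\rho(A)^r\le N^2\lambda^r$. Hence
\[
\Pr\big(\rho(A)>N^{3/r}\lambda\big)\le1/N .
\]

For the lower tail we replace Chebyshev's inequality by Janson's \cite{J}, as \cite{B} does. It states that if $Z=\sum_wc_wI_w$, where $c_w\ge0$ and each $I_w$ is the indicator of a set of independently present edges, then
\[
\Pr(Z<\E Z/2)\le\exp\Big(-\frac{(\E Z)^2}{8\Delta}\Big),\qquad\Delta=\sum_{w\sim w'}c_wc_{w'}\E(I_wI_{w'}).
\]
(In \cite{J} all $c_w$ equal $1$; the general case follows by repeating terms, rescaling and taking a limit.) By \eqref{eq:Delta}, the failure probability in Theorem \ref{thm:lower} is therefore at most $e^{-1/(64\gamma)}$ when $\gamma\le1/4$. If $u\ge12$ and $\epsilon=u\log(2N)/\lambda\le1/2$, then $\gamma\le32/u^2\le1/4$, and so
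\[
\Pr\big(\rho(A)<\lambda-u\log(2N)\big)\le e^{-u^2/2048}.
\]

\end{document}
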